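# A short proof of superlinear convergence for Fletcher's trust region algorithm with localized trial steps

Claude

*Autonomous unpublished manuscript*

We give a short proof of Yuan's theorem that Fletcher's second order correction trust region algorithm converges superlinearly. The assumptions are Yuan's (full rank, strict complementarity, second order sufficiency and convergent multiplier estimates), together with a condition that his proof uses tacitly: the trial steps eventually stay in a small fixed ball. An example shows that the theorem is false without this condition.

*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Second Order Correction, Superlinear Convergence.

## 1. Introduction

The algorithm of Fletcher [4] seeks a minimizer of

$$\phi(x)=f(x)+h(c(x)),\qquad h(y)=\max_{1\le i\le l}(h_i^Ty+b_i), \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are three times continuously differentiable. Iteration $k$ starts from a point $x_k$, a multiplier estimate $\lambda_k$ and a radius $\rho_k>0$. We omit the index $k$ when no confusion can arise. Let $g=\nabla f(x)$, let $A$ be the Jacobian of $c$ at $x$, and put

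$$W=\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x),\qquad q(v)=f(x)+g^Tv+\tfrac12v^TWv.$$

Both subproblems of the algorithm have the form

$$\min_{v\in B}\ \psi(v;y)\equiv q(v)+h(y+Av),\qquad B=\{v:\|v\|\le\rho\}, \tag{1.2}$$

where $\|\cdot\|$ is an arbitrary fixed norm. The basic step $d$ solves (1.2) for $y=z$, and the corrected step $s$ solves it for $y=\bar z$, where

$$z=c(x),\qquad \bar z=c(x+d)-Ad. \tag{1.3}$$

Thus $s$ is the vector $d+\hat d$ of [4, 10]. A solution may be a global minimizer, as in [10], or only a local one. We consider infinite runs, in which the predicted reduction $\Delta=\psi(0;z)-\psi(d;z)$ is always positive. The steps are judged by the ratios

$$r=\frac{\phi(x)-\phi(x+d)}{\Delta},\qquad r_e=r+\frac{\psi(d;\bar z)-\psi(s;\bar z)}{\Delta},\qquad \hat r=\frac{\phi(x)-\phi(x+s)}{\Delta}. \tag{1.4}$$

The nine steps listed in [10] can be arranged as follows.

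**Fletcher's Algorithm**

*Step 1.* Compute $d$ and $r$. If $r\le0.75$, compute also $s$ and $r_e$.

*Step 2.* If $r<0.25$ and $r_e\in[0.75,1.25]$, let $(p,\tilde r)=(s,\hat r)$. Otherwise let $(p,\tilde r)=(d,r)$.

*Step 3.* Let $x_{k+1}=x+p$ if $\tilde r>0$, and $x_{k+1}=x$ otherwise. Generate $\lambda_{k+1}$.

*Step 4.* Choose the new radius:

- if $\tilde r<0.25$, take $\rho_{k+1}\in[0.1\|p\|,0.5\|p\|]$;
- if $\tilde r>0.75$ and $\|p\|=\rho$, take $4\rho$ when $\tilde r>0.9$ and $2\rho$ otherwise;
- if $r\in[0.25,0.75]$ and $r_e\in[0.9,1.1]$, take $2\rho$;
- in all other cases keep $\rho$.

Following [10], we assume throughout that $x^*$ is an accumulation point of $\{x_k\}$ with the properties below. Stars denote values at $(x^*,\lambda^*)$.

(a) $A^*$ has rank $m$, and $g^*+A^{*T}\lambda^*=0$ for some $\lambda^*\in\partial h(c^*)$.

(b) *Strict complementarity:* $\lambda^*$ lies in the relative interior of $\partial h(c^*)$.

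(c) *Second order sufficiency:* $v^TW^*v>0$ for every $v\ne0$ such that $\max_{\lambda\in\partial h(c^*)}v^T(g^*+A^{*T}\lambda)=0$.

Fletcher [4] obtained fast convergence on the supposition that the trust region bound is eventually inactive. The local Newton iteration has also been analysed by Womersley [8], Burke and Engle [2] and Sarabi [7]. Inactivity of the bound is a separate matter, as the linearly convergent examples of Yuan [9] show. It is the content of Yuan's theorem [10, Theorem 2.5], which asserts superlinear convergence whenever $\lambda_k\to\lambda^*$.

That statement needs one qualification, because (1.2) may be nonconvex and have solutions far from the origin. We require, for a constant $\delta>0$ that depends only on the problem, $x^*$ and the norm, that

$$\|d_k\|\le\delta,\ \text{ and }\ \|s_k\|\le\delta\text{ whenever } s_k \text{ is computed, for all large }k. \tag{L}$$

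The proof in [10] takes for granted that the trial steps tend to zero, in the Taylor expansions (A.29) and (A.38) of that paper. Its key Lemma 2.3 implies (L), so our result covers every run for which that lemma is true. In Section 3 we show that convergence can be merely linear without (L), even when all subproblems are solved globally. Restrictions of this kind are customary for sequential quadratic programming (Robinson [6], Bonnans [1]).

We keep Yuan's plan of showing that $r_e$ and $\hat r$ tend to one. The shift and contraction of steps in (A.7) below, and the inequality (A.2), also have counterparts in his appendix. The simplification comes from examining only the iterations with $r<0.25$, since no others can reduce the radius. On them $\Delta=O(\|d\|^2)$, which forces both steps to lie nearly in a subspace on which $W$ is positive definite. One symmetric comparison of the two subproblems then gives all that is needed. This replaces Yuan's Lemma 2.2 and his arguments with limiting directions. We also derive the final rate directly, where [10] quotes it from [4]. The only external result used is Hoffman's bound for linear inequalities [5].

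Section 2 states three lemmas and deduces the theorem. The lemmas are proved in the Appendix.

## 2. The result

We first normalize the problem. By translations, let $x^*=0$ and $c^*=0$. Replace $f$ by $f+\lambda^{*T}c$, $h(y)$ by $h(y)-\lambda^{*T}y$, and $\lambda_k$ by $\lambda_k-\lambda^*$. This leaves $\phi$ and $W$ unchanged and adds $\lambda^{*T}(z-y)$ to $\psi(v;y)$, so it alters neither the steps nor the ratios. After subtracting constants from $f$ and $h$, we have

$$\lambda^*=0,\qquad f(0)=0,\qquad\nabla f(0)=0,\qquad W^*=\nabla^2f(0),\qquad h\ge h(0)=0. \tag{2.1}$$

The lemmas and all proofs refer to the normalized problem.

**Lemma 2.1.** *There are positive constants $C,\kappa,\mu$ and a bounded neighbourhood $N$ of $(A^*,W^*)$ such that, for all $(A,W)\in N$ and $y\in\mathbb R^m$,*

(1) *some $w$ satisfies $h(y+Aw)=0$ and $\|w\|\le Ch(y)$;*

(2) *$v^TWv\ge\kappa\|v\|^2-\mu[h(y)+h(y+Av)]^2$ for all $v$.*

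*Moreover, $\phi(x)>0$ for all sufficiently small $x\ne0$.*

We now fix the constant $\delta$ of (L). It is any positive number such that

$$\phi(e)>0\quad\text{and}\quad\mu h(Ae)\le1\qquad\text{whenever } 0<\|e\|\le2\delta,\ (A,W)\in N. \tag{2.2}$$

**Lemma 2.2.** *Let $x_k\to0$ and $\lambda_k\to0$, the radii being arbitrary. Suppose that $p$ solves (1.2) for some $y=z+O(\|x\|^2)$, and that $\|p\|\le\delta$. Then $p=O(\|x\|)$, and on the iterations with $\rho\ge2\|x\|$,*

$$\|x+p\|=O\big(\|x\|^2+\|\lambda\|\,\|x\|\big). \tag{2.3}$$

**Lemma 2.3.** *If $x$, $\lambda$, $d$ and $s$ tend to zero along a sequence of iterations with $r<0.25$, then $r_e\to1$ and $\hat r\to1$ along that sequence.*

**Corollary 2.4.** *If (L) holds, then $x_k\to x^*$. If also $\lambda_k\to\lambda^*$, then the trial steps tend to zero and $\tilde r_k\ge0.25$ for all large $k$.*

**Proof.** The values $\phi(x_k)$ never increase, so they tend to $\phi(0)=0$. By (2.2), each set $\{\eta\le\|x\|\le2\delta\}$ with $\eta>0$ therefore contains only finitely many iterates. Infinitely many iterates satisfy $\|x\|<\delta$, and a step of length at most $\delta$ cannot jump over $\{\delta\le\|x\|\le2\delta\}$. Hence $x_k\to0$.

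Let $\lambda_k\to0$. Lemma 2.2 gives $d=O(\|x\|)$. Thus $\bar z=z+O(\|x\|^2)$, and the lemma gives $s=O(\|x\|)$ as well. If $r\ge0.25$, then $\tilde r=r$. If $r<0.25$ and $k$ is large, Lemma 2.3 shows that Step 2 selects $s$ and that $\tilde r=\hat r>0.75$. □

**Theorem 2.5.** *Let $x^*$ be an accumulation point of $\{x_k\}$ satisfying (a)–(c). If $\lambda_k\to\lambda^*$ and (L) holds, then $x_k\to x^*$, the trust region bound is inactive for all large $k$, and*

$$\|x_{k+1}-x^*\|=O\big(\|x_k-x^*\|+\|\lambda_k-\lambda^*\|\big)\,\|x_k-x^*\|. \tag{2.4}$$

*In particular, the convergence is Q-superlinear.*

**Proof.** By Corollary 2.4, for all large $k$ we have $\rho_{k+1}\ge\rho_k$, and $x_{k+1}$ is $x_k+d_k$ or $x_k+s_k$. The radii are thus bounded away from zero, while $x_k$ and the trial steps tend to zero. So eventually the bound is inactive and $\rho_k\ge2\|x_k\|$. Now (2.3), which applies to both steps, is (2.4). □

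**Corollary 2.6.** *Under (a)–(c) and (L), if $\lambda_k$ minimizes $\|g_k+A_k^T\lambda\|_2$, then $x_k\to x^*$ Q-quadratically.*

**Proof.** Corollary 2.4 gives $x_k\to x^*$. Since $A^*$ has full rank, the least squares multiplier is a smooth function of $x$ near $x^*$, with value $\lambda^*$ at $x^*$. Hence $\lambda_k-\lambda^*=O(\|x_k-x^*\|)$, and (2.4) applies. □

## 3. Discussion

Condition (L) cannot be deleted from Theorem 2.5. Let $n=m=1$ and $h(y)=\max(1.1y,-y)$, and let $f$ and $c$ be smooth functions with

$$\begin{aligned}
f(\xi)&=-\xi^2-0.35\xi^3, & c(\xi)&=\xi &&\text{for }|\xi|\le0.1,\\
f(\xi)&=-1+1.15(\xi+1), & c(\xi)&=-1+0.3(\xi+1) &&\text{for }|\xi+1|\le0.1.
\end{aligned}$$

Then (a)–(c) hold at $x^*=0$ with $\lambda^*=0$, condition (c) being vacuous. Take $\lambda_k=0$ and solve the subproblems globally.

Consider an iteration with $\rho=1$ and $x>0$ small. On $B$ we have $q(v)=-v^2-2xv-1.05xv^2+O(x^2)$. As $q$ is strictly concave, the minimizer of $\psi(\cdot;y)$ for small $y$ is one of $-1$, $-y$ and $1$. The values at these points are as follows.

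| | $v=-1$ | $v=-y$ | $v=1$ |
|---|---|---|---|
| $y=x$ | $-0.05x+O(x^2)$ | $O(x^2)$ | $0.1+O(x)$ |
| $y=0.3x$ | $0.65x+O(x^2)$ | $O(x^2)$ | $0.1+O(x)$ |

The first row gives $d=-1$, whence $\bar z=0.3x$. The second row then gives $s=-0.3x$. Up to $O(x^2)$,

$$\phi(x)=1.1x,\qquad\phi(x+d)=0.85x,\qquad\phi(x+s)=0.77x,\qquad\Delta=1.15x.$$

So, up to $O(x)$,

$$r=\tfrac{25}{115}<0.25,\qquad r_e=\tfrac{90}{115}\in(0.75,1.25),\qquad\hat r=\tfrac{33}{115}\in(0.25,0.75).$$

The algorithm accepts $s$ and keeps the radius. Starting from $\rho_1=1$ and a small $x_1>0$, it therefore generates $x_{k+1}=0.7x_k$ for every $k$. This run meets all the assumptions stated in [10] and converges only linearly.

On the other hand, when $x_k\to x^*$ and $\lambda_k\to\lambda^*$, condition (L) is only a rule for choosing among local solutions. There is nothing to check if $\rho\le\delta$. If $\rho>\delta$, minimize $\psi(\cdot;z)$ over $\|v\|\le\delta$. By Lemma 2.2 with radius $\delta$, the minimizer is $O(\|x\|)$. For large $k$ it is thus interior to the smaller ball, and so it is a local solution of (1.2). With this choice of $d$, the same reasoning applies to $s$. If $W^*$ is positive definite, the subproblems are eventually strictly convex, these are their only solutions, and (L) holds automatically.

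Finally, (b) and (c) enter the proof only by providing a subspace $T$ that contains $Z=\{y:h(y)=0\}$ and is such that $v^TW^*v>0$ whenever $v\ne0$ and $A^*v\in T$. Theorem 2.5 therefore remains true without strict complementarity if this strong second order condition is assumed for $T=\operatorname{span}Z$ in the normalized problem.

## Appendix – Proofs of the lemmas

We write $A^+=A^T(AA^T)^{-1}$, which is bounded for $A$ near $A^*$. Note that $h$ is globally Lipschitz.

Let $p$ solve (1.2) and let $v\in B$. Compare $p$ with $p+t(v-p)$, use the convexity of $h$, and let $t\downarrow0$. This gives

$$h(y+Ap)\le h(y+Av)+\nabla q(p)^T(v-p), \tag{A.1}$$

or equivalently, since $q$ is quadratic,

$$\psi(v;y)\ge\psi(p;y)+\tfrac12(v-p)^TW(v-p). \tag{A.2}$$

**Proof of Lemma 2.1.** As $h\ge0$, the set $Z=\{y:h(y)=0\}$ is the solution set of the consistent system $h_i^Ty+b_i\le0$ $(1\le i\le l)$. Hoffman's theorem [5] states that the distance to such a set is at most a constant multiple of the largest violation. Thus $\operatorname{dist}(y,Z)\le C_0h(y)$ for all $y$. For (1), take $w=A^+(y'-y)$, where $y'$ is the point of $Z$ nearest to $y$.

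Let $T$ be the subspace orthogonal to $\partial h(0)$. If $y\in Z$, then $\lambda^Ty\le0$ for all $\lambda\in\partial h(0)$. Equality must hold throughout, since $0$ is a relative interior point of $\partial h(0)$. Hence $Z\subset T$.

By (c), $v^TW^*v>0$ if $v\ne0$ and $A^*v\in T$. As in Debreu [3], it follows that $v^TW^*v+j\operatorname{dist}(A^*v,T)^2$ is positive on the unit sphere for some integer $j\ge1$; otherwise a limit of offending unit vectors would contradict the previous sentence. By compactness and continuity, there are $\kappa>0$ and $N$ such that

$$v^TWv+j\operatorname{dist}(Av,T)^2\ge\kappa\|v\|^2\qquad\text{for all } v \text{ and all }(A,W)\in N.$$

Since $\operatorname{dist}(Av,T)\le\operatorname{dist}(y,T)+\operatorname{dist}(y+Av,T)\le C_0[h(y)+h(y+Av)]$, we obtain (2).

Lastly, $h(A^*x)^2\le2h(c(x))^2+O(\|x\|^4)$, so (2.1) and (2) with $y=0$ give

$$\phi(x)\ge\tfrac12\kappa\|x\|^2+h(c(x))\,[1-\mu h(c(x))]+o(\|x\|^2).$$

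This is positive for small $x\ne0$. □

**Proof of Lemma 2.2.** If $\rho<2\|x\|$, then $\|p\|<2\|x\|$, so it suffices to prove (2.3). Since $c(0)=0$, we have $y-Ax=O(\|x\|^2)$. The vector $v=-x-A^+(y-Ax)$ therefore satisfies

$$y+Av=0,\qquad x+v=O(\|x\|^2),$$

and, by (2.1),

$$\nabla q(v)=(W^*-W)x+O(\|x\|^2)=O\big(\|x\|^2+\|\lambda\|\,\|x\|\big).$$

For large $k$, $v$ lies in $B$ and $e=p-v$ has norm at most $2\delta$. Also $y+Ap=Ae$. Applying Lemma 2.1(2), (2.2) and (A.1) in turn, we find

$$\kappa\|e\|^2\le e^TWe+\mu h(Ae)^2\le e^TWe+h(Ae)\le e^TWe-\nabla q(p)^Te=-\nabla q(v)^Te.$$

Hence $e=O(\|\nabla q(v)\|)$, and (2.3) follows from $x+p=(x+v)+e$. □

**Proof of Lemma 2.3.** Put $\sigma=\|d\|>0$ and $\tau=\|d\|+\|s\|$. By (2.1), $\nabla q=o(1)$ uniformly on any ball of radius $O(\tau)$ about the origin. We have $\bar z-z=O(\sigma^2)$ and $W-\nabla^2f(x)\to0$. Moreover

$$c(x+s)-\bar z-As=c(x+s)-c(x+d)-A(s-d)=O(\tau\|s-d\|).$$

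Taylor's theorem therefore gives

$$\phi(x+d)=\psi(d;\bar z)+o(\sigma^2),\qquad\phi(x+s)=\psi(s;\bar z)+o(\tau^2)+O(\tau\|s-d\|). \tag{A.3}$$

We first show that $h$ is small at the points concerned. Since $r<0.25$,

$$0.75\,\Delta<(1-r)\Delta=\phi(x+d)-\psi(d;z)=O(\sigma^2),$$

and so

$$h(z+Ad)=h(z)-\Delta+q(0)-q(d)=h(z)+o(\sigma). \tag{A.4}$$

Take $w$ from Lemma 2.1(1) with $y=z$, and let $t=\sigma/(\sigma+\|w\|)$. Then $\|tw\|\le\sigma\le\rho$, so (A.1) with $v=tw$ and the convexity of $h$ give

$$h(z+Ad)\le(1-t)h(z)+o(\sigma).$$

Comparison with (A.4) shows that $th(z)=o(\sigma)$, that is, $h(z)=o(\sigma+\|w\|)$. As $\|w\|\le Ch(z)$, we conclude that $h(z)=o(\sigma)$. Next, (A.1) for $s$ with $v=0$ gives $h(\bar z+As)\le h(\bar z)+o(\tau)$. Using (A.4) and $\bar z-z=O(\sigma^2)$, we have

$$h(z),\ h(\bar z),\ h(z+Ad)=o(\sigma),\qquad h(z+As)=o(\tau). \tag{A.5}$$

Now apply Lemma 2.1(2) with $(y,v)=(z,d)$ and with $(y,v)=(z+Ad,s-d)$. Together with (A.2) for $d$ at $v=0$, this yields

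$$\Delta\ge\tfrac12d^TWd\ge\tfrac12\kappa\sigma^2-o(\sigma^2),\qquad(s-d)^TW(s-d)\ge\kappa\|s-d\|^2-o(\tau^2). \tag{A.6}$$

We next turn the solution of each subproblem into a trial point for the other. Let $u=A^+(\bar z-z)$ and $\theta=\|u\|/\sigma=O(\sigma)$, and define

$$d'=(1-\theta)(d-u),\qquad s'=(1-\theta)(s+u). \tag{A.7}$$

Because $\|u\|\le\theta\rho$, both vectors lie in $B$ once $\theta<1$. They differ from $d$ and $s$ respectively by $O(\tau^2)$, which changes $q$ by $o(\tau^2)$. Further,

$$\bar z+Ad'=(1-\theta)(z+Ad)+\theta\bar z,\qquad z+As'=(1-\theta)(\bar z+As)+\theta z.$$

Since $h$ is convex and nonnegative, and $\theta h(\bar z)$ and $\theta h(z)$ are $o(\sigma^2)$ by (A.5), it follows that

$$\psi(d';\bar z)\le\psi(d;z)+o(\tau^2),\qquad\psi(s';z)\le\psi(s;\bar z)+o(\tau^2).$$

Write $E=\psi(s;\bar z)-\psi(d;z)$. Bound the two left-hand sides from below by (A.2), for $s$ with $v=d'$ and for $d$ with $v=s'$. In each case the quadratic term is $\tfrac12(s-d)^TW(s-d)+O(\tau^3)$. So (A.6) gives, for both signs,

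$$\pm E+\tfrac12\kappa\|s-d\|^2\le o(\tau^2).$$

Thus $E=o(\tau^2)$ and $s-d=o(\tau)$. As $\tau\le2\sigma+\|s-d\|$, we have $\tau=O(\sigma)$.

Finally, (1.4) and (A.3) show that both $r_e\Delta$ and $\hat r\Delta$ have the form

$$\phi(x)-\psi(s;\bar z)+o(\sigma^2)=\Delta-E+o(\sigma^2)=\Delta+o(\sigma^2).$$

Since $\Delta\ge\tfrac14\kappa\sigma^2$ for large $k$ by (A.6), both ratios tend to one. □
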